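# Hamilton–Jacobi equations for controlled dissipative flows: large deviations from the law of large numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffusions in Euclidean spaces of growing dimension, with additive, possibly degenerate noise and a drift that is one-sided Lipschitz uniformly in the dimension. They are observed in a metric space with weakly compact balls, through coarse-graining maps that are compatible with the distance and the noise. Our main result is that a law of large numbers for all bounded convergent sequences of initial data, together with a first moment bound, implies the full dynamical large deviation principle. No reversibility, energy functional or convergence of generators is required. The proof rests on a well-posedness theory for the limiting Hamilton–Jacobi equation, whose test functions are squared distances to trajectories of the flow. The theory covers the Vlasov–Fokker–Planck equation with Lipschitz forces, which is a GENERIC system. We also treat the conservative Ginzburg–Landau model with direction-dependent temperatures and a potential satisfying $c\le V''\le 1/c$. For it we prove the hydrodynamic limit, the dynamical and stationary large deviation principles, and the nonlocality of the stationary rate function when two temperatures differ.

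## 1 Introduction

Conforti, Kraaij and Tonon [CKT21, CKT23] study Hamilton–Jacobi equations whose drift is the gradient flow of an energy $\mathcal E$ on a metric space $(E,d)$. In [CKT23] they name GENERIC systems as a next case to be understood. We take up this direction, with the prototype
$$\partial_tu+Hu+h=0,\qquad Hf=\langle \operatorname{grad}f,b\rangle+\tfrac12\langle \operatorname{grad}f,M\operatorname{grad}f\rangle. \tag{1.1}$$
The formal vector field $b$ generates a flow that expands distances at most exponentially, and the mobility $M\ge0$ may be degenerate. The gradient case is $b=-\operatorname{grad}\mathcal E$, $M=1$. With terminal datum $h_T$, the equation should describe the value of the control problem
$$\sup\Big\{h_T(\gamma(T))+\int_s^T\big(h(t,\gamma(t))-\tfrac12|\alpha(t)|^2\big)dt\ :\ \dot\gamma=b(\gamma)+M^{1/2}\alpha,\ \gamma(s)=\pi\Big\}.$$

A principal reason to study (1.1) is that it governs large deviations. Consider diffusions
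$$dX^n=b_n(X^n)\,dt+\beta_n^{-1/2}\sigma_n\,dB \tag{1.2}$$
in Euclidean spaces of growing dimension, observed through maps $\xi_n$ with values in $E$, such as an empirical measure or a density profile. Proving that $\xi_n(X^n)$ converges to a deterministic flow and proving a large deviation principle around that flow are normally separate tasks. We show that for uniformly one-sided Lipschitz drifts the second follows from the first.

**Hamilton–Jacobi equations and large deviations in infinite dimensions.** Equations with a dissipative drift on a Hilbert space were solved by Tataru [Ta92] and by Crandall and Lions [CL94]. The papers [CKT21, CKT23] bring these ideas to metric spaces through the evolution variational inequality (EVI), and [CKTT24] treats existence on the Wasserstein space. Feng and Święch [FS13] treat a mixed Hamiltonian and gradient flow with nondegenerate control.

The general methods for large deviations ask for more than a law of large numbers. That of Feng and Kurtz [FK06] requires convergence of the nonlinear generators; see [Pe26] for a recent PDE treatment of mean field particles. The weak convergence method [BDM08] requires a limit theorem for all controlled versions of the process. The gradient flow method [Fa14] requires reversibility.

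The result closest to ours is that of Feng [Fe06] on dissipative diffusions in a Hilbert space. It assumes that $b_n$ converges in the graph sense and that $\beta_n^{-1}\operatorname{tr}(\sigma_n\sigma_n^*)\to0$. In hydrodynamic and mean field limits this trace is of order one. The noise then contributes to the macroscopic drift, which is no longer the limit of $b_n$.

**Contribution of this work and perspectives.** Theorem 3.10 is a comparison principle for (1.1) on geodesic spaces with weakly compact balls, under a midpoint condition on the mobility. It involves neither an energy nor a generator.

Our main result is Theorem 3.11. Suppose that the $b_n$ are uniformly one-sided Lipschitz, that first moments are bounded, and that the maps $\xi_n$ satisfy a static compatibility condition in which $b_n$ plays no role. Then the law of large numbers, assumed for all bounded convergent sequences of initial data, implies:

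- the large deviation principle on path space, with a rate function determined by the limit flow, the distance and the mobility;
- existence and uniqueness for (1.1), and convergence of the microscopic value functions to the solution;
- if the drifts are uniformly strictly dissipative, the large deviation principle for the invariant measures (Corollary 3.12).

Corollary 3.13 applies this to the Vlasov–Fokker–Planck equation with Lipschitz forces, the GENERIC system of [DPZ13]. Its large deviations are essentially known from that paper, and the point of the corollary is the well-posedness of (1.1).

Theorem 3.14 concerns the conservative Ginzburg–Landau model with $c\le V''\le1/c$ and one temperature for each lattice direction. For equal temperatures the model is reversible, and its large deviations go back to Donsker and Varadhan [DV89]. For unequal temperatures and non-quadratic $V$ we know of no formula for the invariant measure. Garrido, Lebowitz, Maes and Spohn [GLMS90] predicted long-range correlations for anisotropic conservative dynamics of this kind. We prove the large deviation form of this prediction: the stationary rate function is nonlocal. Nonlocality is familiar for boundary-driven systems [BDGJL15], whereas here the dynamics is translation invariant on a torus.

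A uniform condition on the drifts is needed. In dimension one, $b_n=0$ and $b_n(x)=-\sin(\beta_nx)$ have the same law of large numbers but different rate functions [FrSo99]. We do not treat multiplicative noise or jumps. We also work with the Cauchy problem, and do not compare our solutions with those of the resolvent equation in [CKT23].

**Organization.** Section 2 explains the ideas, and Section 3 states the assumptions and results. Section 4 proves the comparison principle and collects tools. The main theorem is proved in Section 5, and the applications in Section 6. The appendices identify the action in Hilbert spaces and prove the hydrodynamic limit of the lattice model.

## 2 Introduction to the technical aspects of the proof

This section is heuristic and is not used in the proofs.

### 2.1 Bounds via contraction

In [CKT23], EVI bounds the derivative of $\frac12d^2(\cdot,\rho)$ along the flow by a difference of energies. Tataru's distance is then approximated by functions of the distances to points on a single trajectory. We keep the trajectory and discard the energy. If the centre $\rho(t)$ moves with the flow, then $e^{2\kappa t}d^2(\cdot,\rho(t))$ decreases along the flow. For such a test function the drift term of (1.1) has a sign, and $b$ never has to be defined.

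### 2.2 The mobility as a deformation of the metric

The quadratic term requires a meaning for $|M^{1/2}(\pi-\rho)|$. We obtain it by differentiating at $\theta=0$ the metrics formally given by
$$d_\theta^2(\pi,\rho)=|\pi-\rho|^2+\theta|M^{1/2}(\pi-\rho)|^2.$$
When geodesics are not unique, the one-sided derivatives $m_\pm^2$ may differ. The comparison proof needs them only when $\rho$ is a midpoint, and there the parallelogram law of the microscopic spaces provides the required inequality.

### 2.3 Replacing generators by couplings

Given a microscopic state near $\pi$, choose a second one near $\rho$ at distance about $d(\pi,\rho)$. Drive both with the same noise, and control only the first. The second follows $\rho(t)$ by the law of large numbers. Their difference $Z$ solves an equation without noise, and for a short time $|Z|$ remains close to the macroscopic distance. This forces $|\sigma_n^*Z|$ to lie approximately between $m_-$ and $m_+$.

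Thus no control can move the first process away from $\rho(t)$ faster than (1.1) allows, which gives the upper bound. Aiming the control at the second process, as in the extremal shift method of [KS88], gives the lower bound.

**Frequently used notation.** On $E$, "bounded" refers to $d$, and "weak" refers to the metric $r$ introduced below. A sequence indexed by $n$ may be defined only on an infinite subset of $\mathbb N$, and limits are then taken along that subset. Constants $C$ may change from line to line.

## 3 Dissipative flows and main results

### 3.1 Set-up

**Assumption 3.1 (Metrics).** The space $(E,d)$ is geodesic and carries a second metric $r\le d$ for which closed $d$-balls are compact. We are given metrics $(d_\theta)_{|\theta|<1}$ with $d_0=d$. Each is jointly weakly lower semicontinuous on bounded sets, and
$$0\le (d_\theta^2-d^2)/\theta\le d^2\qquad(\theta\ne0).$$

Define $m_\pm:E\times E\to[0,\infty)$ by
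$$m_+^2=\inf_{0<\theta<1}\frac{d^2-d_{-\theta}^2}{\theta},\qquad m_-^2=\sup_{0<\theta<1}\frac{d_\theta^2-d^2}{\theta}.$$
Then $m_\pm\le d$. Suppose that bounded sequences $\pi_j,\rho_j$ converge weakly to $\pi,\rho$, and that $d(\pi_j,\rho_j)\to d(\pi,\rho)$. Lower semicontinuity of $d_{\pm\theta}$ gives
$$\limsup_j m_+(\pi_j,\rho_j)\le m_+(\pi,\rho),\qquad \liminf_j m_-(\pi_j,\rho_j)\ge m_-(\pi,\rho). \tag{3.1}$$

**Assumption 3.2 (Flow).** $(S_t)_{t\ge0}$ is a semigroup of maps on $E$. Each curve $t\mapsto S_t\pi$ is weakly continuous and locally bounded, and $d(S_t\pi,S_t\rho)\le e^{-\kappa t}d(\pi,\rho)$ for some $\kappa\in\mathbb R$.

A *trajectory* on $[s,T]$ is a curve $\rho(t)=S_{t-s}\rho(s)$. For a trajectory we put
$$D_\rho(t,\pi)=\tfrac12e^{2\kappa t}d^2(\pi,\rho(t)).$$

**Assumption 3.3 (Midpoints).** If $d(\pi,\rho)=d(\mu,\rho)=\frac12d(\pi,\mu)$, then $m_+(\pi,\rho)\le m_-(\mu,\rho)$.

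The case $M=1$ is $d_\theta^2=(1+\theta)d^2$. There $m_\pm=d$, and Assumption 3.3 is trivial.

### 3.2 Two Hamiltonians and the action

Fix $T>0$ and bounded functions $h:[0,T]\times E\to\mathbb R$ and $h_T:E\to\mathbb R$, uniformly continuous when $E$ carries $r$.

**Definition 3.4.** Let $s<T$, $\phi\in C^1([s,T])$ and $a,a_1,\dots,a_l>0$. Let $\rho,\rho_1,\dots,\rho_l$ be trajectories on $[s,T]$. The operator $H_\dagger$ consists of the pairs
$$f^\dagger=\phi+\sum_ia_iD_{\rho_i},\qquad g^\dagger(t,\pi)=\phi'(t)+\tfrac12\Big(e^{2\kappa t}\sum_ia_im_+(\pi,\rho_i(t))\Big)^2,$$
and $H_\ddagger$ consists of the pairs
$$f^\ddagger=\phi-aD_\rho,\qquad g^\ddagger(t,\pi)=\phi'(t)+\tfrac12\big(ae^{2\kappa t}m_-(\pi,\rho(t))\big)^2.$$

**Definition 3.5.** Let $u:[0,T]\times E\to[-\infty,\infty)$ be bounded above and weakly upper semicontinuous on bounded sets, with $u(T,\cdot)\le h_T$. It is a *subsolution* of (1.1) if $(g^\dagger+h)(s,\pi)\ge0$ whenever $s<T$, $(f^\dagger,g^\dagger)\in H_\dagger$, and $u-f^\dagger$ attains a finite maximum over $[s,T]\times E$ at $(s,\pi)$.

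Let $v:[0,T]\times E\to\mathbb R$ be bounded below and weakly lower semicontinuous on bounded sets, with $v(T,\cdot)\ge h_T$. It is a *supersolution* if $(g^\ddagger+h)(s,\pi)\le0$ whenever $s<T$, $(f^\ddagger,g^\ddagger)\in H_\ddagger$, and $v-f^\ddagger$ attains its minimum over $[s,T]\times E$ at $(s,\pi)$.

A *viscosity solution* is both a subsolution and a supersolution.

Controlled curves are defined by an inequality modelled on Bénilan's integral solutions [Be72] and on the controlled EVI of [CKTT24].

**Definition 3.6.** Let $\gamma:[s_0,T]\to E$ be weakly continuous and let $0\le w\in L^2(s_0,T)$. We say that $\gamma$ is *driven by* $w$ if it is bounded and, for every $s\in[s_0,T)$ and every trajectory $\rho$ on $[s,T]$,
$$D_\rho(t,\gamma(t))-D_\rho(s,\gamma(s))\le e^{2\kappa s}m_+(\gamma(s),\rho(s))\int_s^tw+o\Big(\int_s^t(1+w)\Big)\quad\text{as }t\downarrow s. \tag{3.2}$$
The *action* $I_{s_0,T}(\gamma)$ is the infimum of $\frac12\int w^2$ over such $w$, with $\inf\emptyset=\infty$. The *value function* is
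$$U(s,\pi)=\sup_{\gamma(s)=\pi}\Big\{h_T(\gamma(T))+\int_s^Th(t,\gamma(t))\,dt-I_{s,T}(\gamma)\Big\}.$$

In a Hilbert space $I$ is the Freidlin–Wentzell action (Proposition A.1).

### 3.3 The microscopic systems

**Assumption 3.7 (Diffusions).** Let $E_n,E_n'$ be finite-dimensional Euclidean spaces and let $\beta_n\to\infty$. In (1.2), $B$ is a standard Brownian motion in $E_n'$, and $\sigma_n:E'_n\to E_n$ is linear with norm at most one. The drift $b_n$ is continuous and satisfies
$$\langle b_n(x)-b_n(y),x-y\rangle\le-\kappa|x-y|^2.$$
For $X^n(0)=0$ and every $T$, we have $\sup_n\mathbb E\sup_{t\le T}|X^n(t)|<\infty$.

Let $\xi_n:E_n\to E$ satisfy $r(\xi_nx,\xi_ny)\le|x-y|$. We write $x_n\rightsquigarrow\pi$ if $\sup_n|x_n|<\infty$ and $\xi_nx_n\to\pi$ weakly. On $E_n$ put $|z|_\theta^2=|z|^2+\theta|\sigma_n^*z|^2$.

**Assumption 3.8 (Coarse-graining).**

(a) Every bounded sequence $x_n\in E_n$ has a subsequence with $x_n\rightsquigarrow\pi$ for some $\pi\in E$.

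(b) If $x_n\rightsquigarrow\pi$, $y_n\rightsquigarrow\rho$ and $|\theta|<1$, then $\liminf|x_n-y_n|_\theta\ge d_\theta(\pi,\rho)$.

(c) If $x_n\rightsquigarrow\pi$, $\rho\in E$ and $|\theta|<1$, there are $y_n\rightsquigarrow\rho$, with the same indices, such that $|x_n-y_n|_\theta\to d_\theta(\pi,\rho)$.

The maps $\xi_n$ may be nonlinear and far from injective.

**Assumption 3.9 (Law of large numbers).** If $X^n(0)=x_n\rightsquigarrow\pi$, then $\sup_{t\le T}r(\xi_nX^n(t),S_t\pi)\to0$ in probability for every $T$.

### 3.4 Main results

**Theorem 3.10.** *Under Assumptions 3.1–3.3, every subsolution $u$ and every supersolution $v$ of (1.1) satisfy $u\le v$.*

For $X^n$ started from $x$ at time $s$, put
$$U_n(s,x)=\frac1{\beta_n}\log\mathbb E\exp\Big(\beta_n\Big[h_T(\xi_nX^n(T))+\int_s^Th(t,\xi_nX^n(t))\,dt\Big]\Big).$$

**Theorem 3.11.** *Let Assumptions 3.1, 3.2 and 3.7–3.9 hold. Then Assumption 3.3 holds, and we have the following.*

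*(a) If $X^n(0)=x_n\rightsquigarrow\pi$, then $\xi_nX^n$ satisfies the large deviation principle in $C([0,T];(E,r))$ with speed $\beta_n$. The rate function is good. It equals $I_{0,T}(\gamma)$ if $\gamma(0)=\pi$, and $+\infty$ otherwise.*

*(b) $U$ is the unique viscosity solution of (1.1). Moreover, $U_n(s_n,x_n)\to U(s,\pi)$ whenever $s_n\to s$ and $x_n\rightsquigarrow\pi$.*

**Corollary 3.12.** *Assume in addition that $\kappa>0$, and let $x_n\rightsquigarrow\pi$. Then (1.2) has a unique invariant probability measure. Its image under $\xi_n$ satisfies the large deviation principle in $(E,r)$, with speed $\beta_n$ and good rate function*
$$W(\rho)=\sup_{\delta>0}\,\liminf_{T\to\infty}\,\inf\{I_{0,T}(\gamma):\gamma(0)=\pi,\ r(\gamma(T),\rho)<\delta\}.$$

### 3.5 Two applications

Let $\nabla V$ and $\nabla K$ be globally Lipschitz on $\mathbb R^k$, and consider
$$dq_i=p_i\,dt,\qquad dp_i=-\Big(\nabla V(q_i)+\frac1n\sum_{j=1}^n\nabla K(q_i-q_j)+p_i\Big)dt+dB_i. \tag{3.3}$$
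Take $E=\mathcal P_2(\mathbb R^{2k})$, $r=W_1$, and let $d_\theta^2$ be the optimal transport cost for $|q-q'|^2+(1+\theta)|p-p'|^2$. Let $S$ be the Vlasov–Fokker–Planck flow associated with (3.3).

**Corollary 3.13.** *The conclusions of Theorems 3.10 and 3.11 hold for the empirical measure of (3.3), with $\beta_n=n$ and a suitable $\kappa$.*

For the second application, let $k\ge2$, let $V\in C^2(\mathbb R)$ satisfy $0<c\le V''\le1/c$, and let $1=\Theta_1\ge\dots\ge\Theta_k\ge0$. On configurations of zero sum on $(\mathbb Z/N\mathbb Z)^k$, consider
$$d\eta_x=\Delta V'(\eta)_x\,dt+d\zeta_x,\qquad \zeta_x=\sum_{i=1}^k\sqrt{\Theta_i}\,(B^i_x-B^i_{x-e_i}). \tag{3.4}$$
Here $\Delta$ is the lattice Laplacian and the $B^i_x$ are independent Brownian motions. Put $X^N(t)=\eta(N^2t)$, and let $\xi_N$ be piecewise constant interpolation on the unit torus $\mathbb T^k$.

With $\Delta_N=N^2\Delta$ and $\langle\cdot,\cdot\rangle$ the normalized $\ell^2$ product, set $|x|^2_{-m}=\langle x,(-\Delta_N)^{-m}x\rangle$. We write $\|\cdot\|_{-m}$ for the corresponding norms on $\mathbb T^k$. Let $E$ be the mean-zero part of $H^{-1}(\mathbb T^k)$, with $d$ and $r$ given by $\|\cdot\|_{-1}$ and $\|\cdot\|_{-2}$. Let $\lambda_i(j)$ be the eigenvalue of $-\partial_i^2$ on the $j$-th Fourier mode, and put
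$$\|g\|_\Theta^2=\sum_{j\ne0}\frac{|\hat g(j)|^2}{\sum_i\Theta_i\lambda_i(j)}\in[0,\infty],\qquad 0/0=0.$$

**Theorem 3.14.** *There is $\bar V\in C^{1,1}(\mathbb R)$, with $\bar V(0)=0$ and $c\le\bar V''\le1/c$, such that the following hold.*

*(a) Let the initial data be deterministic and bounded in $|\cdot|_{-1}$, with $\xi_NX^N(0)\to\pi$ weakly. Then $\xi_NX^N$ converges in probability in $C([0,T];(E,r))$ to the solution of $\partial_t\rho=\Delta\bar V'(\rho)$, $\rho(0)=\pi$. It satisfies the large deviation principle with speed $N^k$ and good rate function*
$$\frac12\int_0^T\|\partial_t\gamma-\Delta\bar V'(\gamma)\|_\Theta^2\,dt$$
*for $\gamma\in L^2([0,T]\times\mathbb T^k)$ with $\gamma(0)=\pi$, and $+\infty$ otherwise.*

*(b) The invariant measures satisfy the large deviation principle in $(E,r)$ with speed $N^k$ and a good rate function $W$. Put $\mathcal F(\rho)=\int\bar V(\rho)$, with value $+\infty$ outside $L^2$. Then*
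$$W(\rho)\ge2\mathcal F(\rho)+c\sum_{i:\,\Theta_i<1}(1-\Theta_i)\|\partial_i\rho\|_{-1}^2, \tag{3.5}$$
*and $W(\rho)=2\mathcal F(\rho)$ if $\rho$ depends only on the first coordinate. Consequently, if $\Theta_k<1$, then $W$ is not of the form $\int\psi(\rho(y))\,dy$.*

## 4 Preparations for the proof of Theorem 3.11

### 4.1 The comparison principle

*Proof of Theorem 3.10.* Suppose that $u-v\ge\varepsilon(T+2)$ at some point, with $\varepsilon>0$. Fix a trajectory $o$ on $[0,T]$.

*Step 1: doubling the state.* For $a\ge1$ put
$$\Phi(t,\pi,\mu)=u(t,\pi)-v(t,\mu)-\frac a4e^{2\kappa t}d^2(\pi,\mu)-a^{-2}D_o(t,\pi)-\varepsilon(T-t).$$
For large $a$ we have $\sup\Phi\ge\varepsilon$. The superlevel sets are bounded, so the supremum is attained. Every maximizer satisfies
$$d(\pi,\mu)\le Ca^{-1/2},\qquad d(\pi,o(t))\le Ca, \tag{4.1}$$
with $C$ independent of $a$. Since $\Phi(T,\pi,\mu)\le h_T(\pi)-h_T(\mu)$, maximizers have $t<T$ when $a$ is large.

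*Step 2: doubling the time.* Let $(s,\bar\pi,\bar\mu)$ be a maximizer. Let $\rho$ be the trajectory on $[s,T]$ that starts at a midpoint of $\bar\pi$ and $\bar\mu$. Define
$$\bar u(t)=\sup_E\,(u-aD_\rho-a^{-2}D_o)(t,\cdot),\qquad \bar v(t)=\inf_E\,(v+aD_\rho)(t,\cdot).$$
By weak compactness of balls, these extrema are attained when finite, $\bar u$ is upper semicontinuous, and $\bar v$ is lower semicontinuous. We have
$$\tfrac14d^2(\pi,\mu)\le\tfrac12d^2(\pi,\rho(t))+\tfrac12d^2(\mu,\rho(t)), \tag{4.2}$$
with equality exactly when $\rho(t)$ is a midpoint of $\pi$ and $\mu$. Hence $\bar u(t)-\bar v(t)-\varepsilon(T-t)\le\max\Phi$, with equality at $t=s$.

Let $(t_j,t_j')$ maximize
$$\bar u(t)-\bar v(t')-\varepsilon(T-t)-(t-s)^2-j(t-t')^2$$
over $[s,T]^2$. Comparison with $(s,s)$ and semicontinuity show that $t_j,t'_j\to s$, $\bar u(t_j)\to\bar u(s)$ and $\bar v(t_j')\to\bar v(s)$.

Let $\pi_j$ and $\mu_j$ attain $\bar u(t_j)$ and $\bar v(t'_j)$. Apply Definition 3.5 at $(t_j,\pi_j)$ and at $(t_j',\mu_j)$, and subtract. The terms $2j(t_j-t_j')$ cancel, leaving
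$$\begin{aligned}\varepsilon\le{}&2(t_j-s)+h(t_j,\pi_j)-h(t'_j,\mu_j)\\&+\tfrac12e^{4\kappa t_j}\big(am_+(\pi_j,\rho(t_j))+a^{-2}d(\pi_j,o(t_j))\big)^2-\tfrac12e^{4\kappa t_j'}a^2m_-^2(\mu_j,\rho(t_j')).\end{aligned}$$

*Step 3: passing to the limit.* The sequences $\pi_j,\mu_j$ are bounded, so we may assume that they converge weakly to $\pi,\mu$. By semicontinuity these limits attain $\bar u(s)$ and $\bar v(s)$, and each distance occurring in $\bar u(t_j)$ and $\bar v(t_j')$ converges.

Since $\Phi(s,\pi,\mu)\le\max\Phi$, equality holds in (4.2) at $t=s$. Thus $\rho(s)$ is a midpoint of $\pi$ and $\mu$, and $(s,\pi,\mu)$ maximizes $\Phi$. By (3.1),
$$\varepsilon\le h(s,\pi)-h(s,\mu)+\tfrac12e^{4\kappa s}\Big[\big(am_+(\pi,\rho(s))+a^{-2}d(\pi,o(s))\big)^2-a^2m_-^2(\mu,\rho(s))\Big].$$
By Assumption 3.3 and (4.1), the bracket is at most $Ca^{-1/2}$. Letting $a\to\infty$ gives $\varepsilon\le0$, a contradiction. ∎

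**Lemma 4.1.** *Let $\gamma$ be driven by $w$ on $[s_0,T]$. Put*
$$u^{\gamma,w}(t,\gamma(t))=h_T(\gamma(T))+\int_t^T\big(h(t',\gamma(t'))-\tfrac12w^2(t')\big)dt',$$
*and $u^{\gamma,w}=-\infty$ off the graph of $\gamma$. Then $u^{\gamma,w}$ is a subsolution.*

*Proof.* Only the viscosity inequality needs checking. Suppose that $u^{\gamma,w}-f^\dagger$ is maximal at $(s,\gamma(s))$, and put $P=e^{2\kappa s}\sum_ia_im_+(\gamma(s),\rho_i(s))$. For $\delta>0$ and $t$ close to $s$, (3.2) gives
$$\int_s^t(\tfrac12w^2-h)\le f^\dagger(t,\gamma(t))-f^\dagger(s,\gamma(s))\le(\phi'(s)+\delta)(t-s)+(P+\delta)\int_s^tw.$$
Use $(P+\delta)w-\frac12w^2\le\frac12(P+\delta)^2$ and divide by $t-s$. Then let $t\downarrow s$ and $\delta\downarrow0$. ∎

### 4.2 A toolbox for the microscopic systems

From here to the end of Section 5 we assume the hypotheses of Theorem 3.11. We often drop the index $n$ from processes, and put $L=e^{|\kappa|T}$.

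Since the noise is additive, (1.2) can be solved path by path. A *control* is a progressively measurable $E_n'$-valued process $\alpha$ with $\mathbb E\int|\alpha|^2<\infty$. Let $X^\alpha$ solve (1.2) with the extra drift $\sigma_n\alpha$. If $Y$ solves (1.2) with the same noise, then $Z=X^\alpha-Y$ is absolutely continuous and
$$\frac d{dt}\,\tfrac12e^{2\kappa t}|Z|^2\le e^{2\kappa t}\langle\alpha,\sigma_n^*Z\rangle,\qquad |Z(t)|\le e^{-\kappa(t-s)}|Z(s)|+\int_s^te^{-\kappa(t-t')}|\alpha(t')|\,dt'. \tag{4.3}$$

The Boué–Dupuis formula [BD98] states that, for bounded measurable $F$ on path space,
$$\frac1{\beta_n}\log\mathbb Ee^{\beta_nF(X)}=\sup_\alpha\mathbb E\Big[F(X^\alpha)-\tfrac12\int|\alpha|^2\Big]. \tag{4.4}$$
Let $F\ge0$ be 1-Lipschitz for the uniform norm on $[0,\tau]$, with $\tau\le T$. By (4.3), (4.4) and truncation,
$$\beta_n^{-1}\log\mathbb Ee^{\beta_n\lambda F}\le\lambda\mathbb EF+\tfrac12\lambda^2L^2\tau\qquad(\lambda>0).$$
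Therefore
$$\mathbb P(F>\mathbb EF+\varepsilon)\le\exp\big(-\beta_n\varepsilon^2/(2L^2\tau)\big). \tag{4.5}$$

By Assumption 3.8(a), we can fix a subsequence along which $0\rightsquigarrow\pi_*$. By Assumption 3.8(c), every $\pi\in E$ has a *standard lift* along this subsequence, that is, a sequence $x_n\rightsquigarrow\pi$ with $|x_n|\to d(\pi_*,\pi)$.

**Lemma 4.2.** *Assumption 3.3 holds.*

*Proof.* Let $\rho$ be a midpoint of $\pi$ and $\mu$, let $\ell=d(\pi,\rho)$, and take $y_n\rightsquigarrow\rho$. For $\theta\in(0,1)$, choose $y_n+z_n\rightsquigarrow\pi$ and $y_n+z_n'\rightsquigarrow\mu$ with
$$|z_n|_{-\theta}\to d_{-\theta}(\pi,\rho),\qquad |z_n'|_\theta\to d_\theta(\mu,\rho).$$
Both $\liminf|z_n|$ and $\liminf|z_n'|$ are at least $\ell$. Hence
$$m_+(\pi,\rho)\le\liminf|\sigma_n^*z_n|,\qquad \limsup|\sigma_n^*z_n'|\le m_-(\mu,\rho).$$
Also $\liminf|z_n-z_n'|\ge2\ell$, so the parallelogram law gives
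$$\limsup|z_n+z'_n|^2\le\frac{2\ell^2}{1-\theta}+2(1+\theta)\ell^2-4\ell^2.$$
Use $|\sigma_n^*z_n|\le|\sigma_n^*z_n'|+|z_n+z_n'|$ and let $\theta\downarrow0$. ∎

The next lemma transfers our assumptions from deterministic to random sequences.

**Lemma 4.3.** *Let $R_n,\delta_n,G_n$ be real random variables, with $(R_n)$ tight and $\delta_n\to0$ in probability. Suppose that $\liminf G_n(\omega_n)\ge g$ for every sequence of outcomes along which $R_n$ is bounded and $\delta_n\to0$. Then $\mathbb P(G_n<g-\varepsilon)\to0$ for all $\varepsilon>0$. If the $G_n$ are uniformly bounded below, then $\liminf\mathbb EG_n\ge g$.*

*Proof.* Suppose that $\mathbb P(G_n<g-\varepsilon)\ge3p>0$ infinitely often. Choose $R$ and $\varepsilon_n\to0$ such that $\{|R_n|>R\}$ and $\{|\delta_n|>\varepsilon_n\}$ each have probability at most $p$ for large $n$. Outcomes in $\{G_n<g-\varepsilon\}$ outside these two events contradict the hypothesis. The last claim follows from the first. ∎

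For processes, we write $X^n\rightsquigarrow\gamma$ if $\sup_t|X^n(t)|$ is tight and $\sup_tr(\xi_nX^n(t),\gamma(t))\to0$ in probability. These two suprema, summed over the processes at hand, serve as $R_n$ and $\delta_n$. By the Markov property and Lemma 4.3, Assumption 3.9 extends to adapted random initial states whose norms are tight and whose images converge in probability to a point of $E$.

**Lemma 4.4.** *For bounded initial data, $\xi_nX^n$ is exponentially tight in $C([0,T];(E,r))$.*

*Proof.* By (4.3), (4.5) and the moment bound,
$$\lim_{R\to\infty}\limsup_n\beta_n^{-1}\log\mathbb P\big(\sup_{t\le T}|X(t)|>R\big)=-\infty.$$
By Assumption 3.8(a), the set $\bigcup_n\xi_n(\{|x|\le R\})$ is relatively weakly compact.

Let $F_\tau=1\wedge\sup_{t\le\tau}r(\xi_nX(t),\xi_nx)$, where $X(0)=x$. Then
$$\lim_{\tau\downarrow0}\limsup_n\sup_{|x|\le R}\mathbb EF_\tau=0.$$
Indeed, a sequence violating this would have a subsequence $x_n\rightsquigarrow\pi$, contradicting Assumption 3.9 and the weak continuity of $t\mapsto S_t\pi$.

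So for $\varepsilon\in(0,1)$, small $\tau$ and large $n$, (4.5) gives
$$\mathbb P(F_\tau>\varepsilon)\le\exp\big(-\beta_n\varepsilon^2/(8L^2\tau)\big)\qquad\text{for all }|x|\le R.$$
Apply this at the times $0,\tau,2\tau,\dots$ using the Markov property. Since $\tau$ is arbitrarily small, the Arzelà–Ascoli theorem gives the claim. ∎

## 5 Proof of Theorem 3.11

### 5.1 The upper bound

Let $X^n(0)=x_n\rightsquigarrow\pi$, and let $r_\infty$ be the uniform metric on $C([0,T];(E,r))$. Put
$$J(\gamma)=-\lim_{\delta\downarrow0}\limsup_n\beta_n^{-1}\log\mathbb P\big(r_\infty(\xi_nX,\gamma)<\delta\big).$$

**Proposition 5.1.** *If $J(\gamma)<\infty$, then $\gamma(0)=\pi$, and $\gamma$ is driven by some $w$ with $\frac12\int_0^Tw^2\le J(\gamma)$.*

*Proof. Step 1: the control.* Apply (4.4) to $-j(1\wedge r_\infty(\xi_nX,\gamma))$, and take a diagonal subsequence as $j\to\infty$. This gives controls $\alpha_n$ with
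$$r_\infty(\xi_nX^{\alpha_n},\gamma)\to0\ \text{ in probability},\qquad\limsup\mathbb E\,\tfrac12\int_0^T|\alpha_n|^2\le J(\gamma).$$
By (4.3), $\mathbb E\sup_t|X^{\alpha_n}(t)|$ is bounded. Thus $X^{\alpha_n}\rightsquigarrow\gamma$ and $\gamma(0)=\pi$. Lemma 4.3 gives $d(\gamma(t),\pi)\le\liminf\mathbb E|X^{\alpha_n}(t)-x_n|$, so $\gamma$ is bounded.

Along a further subsequence, $(\mathbb E|\alpha_n(\cdot)|^2)^{1/2}$ converges weakly in $L^2(0,T)$ to some $w\ge0$. It satisfies $\frac12\int w^2\le J(\gamma)$.

*Step 2: the comparison process.* Fix $s<T$ and a trajectory $\rho$ on $[s,T]$. Put $\ell=d(\gamma(s),\rho(s))$ and $m=m_+(\gamma(s),\rho(s))$.

For $x\in E_n$, let $y_n(x)$ minimize $r(\xi_ny,\rho(s))$ over $|y-x|\le\ell$, up to an error $1/n$. We make this choice measurable by taking $y-x$ from a fixed countable dense subset of the ball. Assumption 3.8(c) and the Lipschitz property of $\xi_n$ show that $y_n(x'_n)\rightsquigarrow\rho(s)$ whenever $x'_n\rightsquigarrow\gamma(s)$.

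Let $Y$ be the uncontrolled process started from $y_n(X^{\alpha_n}(s))$ at time $s$, with the same noise. Then $Y\rightsquigarrow\rho$, and $Z=X^{\alpha_n}-Y$ satisfies $|Z(s)|\le\ell$.

*Step 3: the bound on $\sigma_n^*Z$.* Given $\delta>0$, choose $\theta\in(0,1)$ with $\ell^2-d_{-\theta}^2(\gamma(s),\rho(s))<\theta(m+\delta)^2$. By lower semicontinuity there is $\delta'\in(0,1\wedge(T-s))$ such that
$$e^{2|\kappa|\delta'}(\ell+\delta')^2-\inf_{s\le t'\le s+\delta'}d_{-\theta}^2(\gamma(t'),\rho(t'))\le\theta(m+\delta)^2-\delta'.$$
Fix $t\in(s,s+\delta']$, and put $A_n=\int_s^t|\alpha_n|$ and $A=\int_s^tw$. Minkowski's inequality gives $\limsup\mathbb EA_n^2\le A^2$.

By Lemma 4.3 and Assumption 3.8(b), there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which
$$\inf_{[s,t]}|Z|^2_{-\theta}\ge\inf_{[s,t]}d^2_{-\theta}(\gamma,\rho)-\delta'.$$
On $[s,t]$ we have $|Z|\le e^{|\kappa|\delta'}(\ell+A_n)$ and $\theta|\sigma_n^*Z|^2=|Z|^2-|Z|_{-\theta}^2$. It follows that $|\sigma_n^*Z|\le m+\delta$ on $\Omega_n\cap\{A_n\le\delta'\}$. Using $|\sigma_n^*Z|\le|Z|$ elsewhere, we get
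$$\sup_{[s,t]}|\sigma_n^*Z|\le m+\delta+C_\delta(A_n+\mathbf 1_{\Omega_n^c}),$$
with $C_\delta$ independent of $n$ and $t$.

Insert this in (4.3), integrate, and take expectations. Lemma 4.3 gives $\liminf\mathbb E|Z(t)|^2\ge d^2(\gamma(t),\rho(t))$. Hence
$$D_\rho(t,\gamma(t))-D_\rho(s,\gamma(s))\le e^{2\kappa s+2|\kappa|(t-s)}\big((m+\delta)A+C_\delta A^2\big).$$
Since $A\to0$ as $t\downarrow s$ and $\delta$ is arbitrary, (3.2) follows. ∎

### 5.2 Microscopic supersolutions

We call measurable functions $v_n:[0,T]\times E_n\to\mathbb R$ *superoptimal* if they are uniformly bounded below, $v_n(T,\cdot)\ge h_T\circ\xi_n$, and
$$v_n(s,x)\ge\mathbb E\Big[v_n(t,X^\alpha(t))+\int_s^t\big(h(t',\xi_nX^\alpha)-\tfrac12|\alpha|^2\big)dt'\Big] \tag{5.1}$$
for all $s\le t$ and all bounded controls, where $X^\alpha(s)=x$. The functions $U_n$ are superoptimal, by the Markov property and (4.4). Following Barles and Perthame [BP87], put
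$$v(s,\pi)=\inf\{\liminf v_n(s_n,x_n):\ s_n\to s,\ x_n\rightsquigarrow\pi\}. \tag{5.2}$$

**Proposition 5.2.** *Let $(v_n)$ be superoptimal. Suppose that $v$ is finite and weakly lower semicontinuous on bounded sets, and that the infimum in (5.2) is always attained. Then $v$ is a supersolution.*

*Proof.* The terminal inequality follows from (5.1) with $\alpha=0$ and $t=T$, together with Assumption 3.9.

Let $v+aD_\rho-\phi$ attain its minimum over $[s,T]\times E$ at $(s,\pi)$. Put $\ell=d(\pi,\rho(s))$ and $m=m_-(\pi,\rho(s))$. Choose $s_n\to s$ and $x_n\rightsquigarrow\pi$ with $v_n(s_n,x_n)\to v(s,\pi)$. Then choose $y_n\rightsquigarrow\rho(s)$ with $|x_n-y_n|\to\ell$.

*Step 1: aiming.* Start an uncontrolled process $Y$ from $y_n$ at time $s_n$. Start $X^\alpha$ from $x_n$ with the same noise and the feedback
$$\alpha(t)=-ae^{2\kappa t}\sigma_n^*Z(t),\qquad Z=X^\alpha-Y.$$
The coupled equation has a continuous one-sided Lipschitz drift, so it is well posed. By (4.3),
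$$\frac d{dt}\,\frac a2e^{2\kappa t}|Z|^2\le-|\alpha|^2.$$
In particular $|Z(t)|\le e^{-\kappa(t-s_n)}|x_n-y_n|$, and $\alpha$ is bounded uniformly in $n$. For fixed $t>s$, adding the integrated inequality to (5.1) gives
$$v_n(s_n,x_n)+\frac a2e^{2\kappa s_n}|x_n-y_n|^2\ge\mathbb E\Big[v_n(t,X^\alpha(t))+\frac a2e^{2\kappa t}|Z(t)|^2\Big]+\mathbb E\int_{s_n}^t\big(h+\tfrac12|\alpha|^2\big).$$
The left side tends to $(v+aD_\rho)(s,\pi)$. By Lemma 4.3 and Assumption 3.8(a),(b), the lower limit of the first expectation is at least
$$\inf_E\,(v+aD_\rho)(t,\cdot)\ge(v+aD_\rho)(s,\pi)+\phi(t)-\phi(s).$$
Therefore
$$\phi(t)-\phi(s)+\liminf_n\mathbb E\int_{s_n}^t\Big(h(t',\xi_nX^\alpha)+\tfrac12a^2e^{4\kappa t'}|\sigma_n^*Z|^2\Big)dt'\le0. \tag{5.3}$$

*Step 2: the bound on $\sigma_n^*Z$.* Given $\delta>0$, choose $\theta\in(0,1)$ with $d_\theta^2(\pi,\rho(s))-\ell^2>\theta(m^2-\delta)$. Let $X^0$ be the uncontrolled process started from $x_n$ at time $s_n$. On $[s_n,t]$ we have $|X^\alpha-X^0|\le C(t-s_n)$.

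Consider outcomes along which $X^0$ and $Y$ are bounded and their errors in Assumption 3.9 tend to zero. Take times $t_n\in[s_n,t]$ with $t_n\to t'$. Then $Y(t_n)\rightsquigarrow\rho(t')$. Along a subsequence $X^\alpha(t_n)\rightsquigarrow\pi'$, where $d(\pi',S_{t'-s}\pi)\le C(t-s)$. Along this subsequence,
$$\liminf\theta|\sigma_n^*Z(t_n)|^2=\liminf\big(|Z(t_n)|_\theta^2-|Z(t_n)|^2\big)\ge d^2_\theta(\pi',\rho(t'))-e^{2|\kappa|(t-s)}\ell^2.$$
All these pairs $(\pi',\rho(t'))$ lie in a fixed bounded set, and they tend weakly to $(\pi,\rho(s))$, uniformly as $t\downarrow s$.

So if $t$ is close enough to $s$, Lemma 4.3 shows that with probability tending to one,
$$|\sigma_n^*Z(t')|^2\ge m^2-\delta\quad\text{and}\quad h(t',\xi_nX^\alpha(t'))\ge h(s,\pi)-\delta\qquad\text{for all }t'\in[s_n,t].$$
Insert this in (5.3) and divide by $t-s$. Letting $t\downarrow s$ and then $\delta\downarrow0$ gives $(g^\ddagger+h)(s,\pi)\le0$. ∎

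**Lemma 5.3.** *If $s_n\to s$ and $x_n\rightsquigarrow\pi$, then $\liminf U_n(s_n,x_n)\ge U(s,\pi)$.*

*Proof.* We add a coercive term to $U_n$ in order to verify the hypotheses of Proposition 5.2. Let $Q_n(s,x)=\mathbb E\sup_{s\le t\le T}|X(t)|$, where $X(s)=x$. This function is $L$-Lipschitz in $x$, and $|x|\le Q_n\le C(1+|x|)$. By the Markov property and (4.3),
$$\mathbb EQ_n(t,X^\alpha(t))\le Q_n(s,x)+L^2\,\mathbb E\int_s^t|\alpha|\le Q_n(s,x)+\mathbb E\int_s^t\tfrac12\big(|\alpha|^2+L^4\big).$$
Hence $\hat Q_n=Q_n+C_0(1+T-s)$ is superoptimal for $C_0=\frac12L^4+\|h\|_\infty+\|h_T\|_\infty$. So is $v_n=(1-\varepsilon)U_n+\varepsilon\hat Q_n$, for $\varepsilon\in(0,1)$.

Standard lifts show that the corresponding $v$ is finite. Since $v_n\ge\varepsilon|x|-C$, any diagonal sequence along which $v_n$ is bounded is itself bounded. A diagonal argument therefore shows that $v$ is weakly lower semicontinuous and that (5.2) is attained. By Proposition 5.2, $v$ is a supersolution.

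Lemmas 4.1 and 4.2 and Theorem 3.10 give $u^{\gamma,w}\le v$ for every driven curve, so $U\le v$. Thus
$$U(s,\pi)\le(1-\varepsilon)\liminf U_n(s_n,x_n)+C\varepsilon.$$
Let $\varepsilon\downarrow0$. ∎

### 5.3 Conclusion

*Proof of Theorem 3.11.* Assumption 3.3 is Lemma 4.2.

(a) Let $\gamma(0)=\pi$ and $I_{0,T}(\gamma)<R<\infty$, and let $O$ be an open neighbourhood of $\gamma$. Put
$$F(\gamma')=\int_0^T1\wedge r(\gamma'(t),\gamma(t))\,dt.$$
Apply Lemma 5.3 with $h_T=0$ and $h(t,\cdot)=-j(1\wedge r(\cdot,\gamma(t)))$. It gives
$$\liminf\beta_n^{-1}\log\mathbb Ee^{-\beta_njF(\xi_nX)}\ge-I_{0,T}(\gamma)\qquad\text{for all }j.$$
By Lemma 4.4, there is a compact set $\mathcal K$ whose complement has probability at most $e^{-\beta_nR}$ for large $n$. The continuous function $F$ is positive on the compact set $\mathcal K\setminus O$, so $jF\ge R$ there for large $j$. Then
$$\mathbb Ee^{-\beta_njF(\xi_nX)}\le\mathbb P(\xi_nX\in O)+2e^{-\beta_nR}.$$
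This proves the lower bound for open sets.

Together with Proposition 5.1, it shows that $J$ is the stated rate function, and that the infimum defining $I_{0,T}$ is attained when finite. By its definition, $J$ is lower semicontinuous and gives the upper bound on compact sets. Exponential tightness yields the full principle and goodness [DZ98, Lemma 1.2.18].

(b) Put $F_s(\gamma)=h_T(\gamma(T-s))+\int_0^{T-s}h(s+t,\gamma(t))\,dt$. This function is bounded and jointly continuous in $(s,\gamma)$. By (a), Lemma 4.4 and Varadhan's lemma,
$$U_n(s_n,x_n)\to\max_{\gamma(0)=\pi}\big(F_s(\gamma)-I_{0,T}(\gamma)\big).$$
Condition (3.2) is preserved by restriction and by translation in time, so this limit is at most $U(s,\pi)$. By Lemma 5.3 it equals $U(s,\pi)$, and the supremum defining $U(s,\pi)$ is attained by a pair $(\gamma,w)$.

A diagonal argument with standard lifts now shows that $U$ is weakly continuous on bounded sets. Proposition 5.2, applied to $U_n$, shows that $U$ is a supersolution. For an optimal pair, $u^{\gamma,w}\le U$ with equality at $(s,\pi)$, so Lemma 4.1 shows that $U$ is a subsolution. Uniqueness is Theorem 3.10. ∎

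*Proof of Corollary 3.12.* By (4.3), the transition semigroup contracts $W_1$ at rate $\kappa$. Hence there is a unique invariant measure $\nu_n$, and $\sup_{n,t}\mathbb E|X^n(t)|<\infty$ when $X^n(0)=0$.

For equal initial data, (4.3) also gives $|X^\alpha(t)-X(t)|^2\le\frac1{2\kappa}\int_0^t|\alpha|^2$. Arguing as for (4.5) and letting $t\to\infty$, we get
$$\nu_n(|x|>C+R)\le e^{-\beta_n\kappa R^2}.$$
So the images of $\nu_n$ are exponentially tight.

Couple a stationary process synchronously with the process started at $x_n$. At time $T$ their distance exceeds $\delta$ with probability at most $\nu_n(|x-x_n|>\delta e^{\kappa T})$. Thus the variables $\xi_nX^n(T)$ are exponentially good approximations as $T\to\infty$. Theorem 3.11(a), the contraction principle and [DZ98, Theorem 4.2.16(a)] give a weak large deviation principle with rate $W$. Exponential tightness completes the proof. ∎

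## 6 Proofs of the applications

### 6.1 The Vlasov–Fokker–Planck equation

*Proof of Corollary 3.13.* Equip $E_n=(\mathbb R^{2k})^n$ and $E_n'=(\mathbb R^k)^n$ with the normalized Euclidean norms, and let $\sigma_n$ be the inclusion of the momenta. The drift is Lipschitz uniformly in $n$. Assumptions 3.2, 3.7 and 3.9 are the classical coupling estimates for McKean–Vlasov systems with Lipschitz coefficients [Sz91]. Assumptions 3.1 and 3.8(a),(b) are standard properties of transport distances.

For Assumption 3.8(c), write a $d_\theta$-optimal plan between $\pi$ and $\rho$ as the law of $(x,x+z)$. Approximate $z$ in $L^2$ by a variable with finitely many values $z^l$, and let $\pi=\sum_l\pi^l$ be the corresponding decomposition. Using fine partitions into $\pi$-continuity sets, divide the particles into groups whose empirical measures, with weight $1/n$ per particle, converge to the $\pi^l$. Translate group $l$ by $z^l$. A diagonal sequence has the required properties. ∎

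### 6.2 The Ginzburg–Landau model

*Proof of Theorem 3.14.* (a) Let $E_N$ be the configurations of zero sum, with norm $|\cdot|_{-1}$. Let $E_N'$ be the $\mathbb R^k$-valued configurations, with the normalized $\ell^2$ norm. Then $X^N$ solves (1.2) with
$$\beta_N=N^k,\qquad b_N(x)=\Delta_NV'(x),\qquad(\sigma_N\alpha)_x=N\sum_i\sqrt{\Theta_i}\,(\alpha^i_x-\alpha^i_{x-e_i}).$$
Let $\lambda_i^N(j)$, for $|j_i|\le N/2$, be the lattice versions of $\lambda_i(j)$. They satisfy $\lambda_i^N(j)\ge16j_i^2$ and converge to $\lambda_i(j)$. Put $\lambda^N=\sum_i\lambda_i^N$ and $\lambda=\sum_i\lambda_i$.

The drift satisfies Assumption 3.7 with $\kappa=16c$. The operator $\sigma_N\sigma_N^*$ is the Fourier multiplier $\sum_i\Theta_i\lambda_i^N/\lambda^N\in[0,1]$. Its trace is at most $N^k$, so Itô's formula gives $\mathbb E|X^N(t)|_{-1}^2\le t$ when $X^N(0)=0$. Doob's inequality then gives the moment bound.

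Let $M$ be the multiplier $\sum_i\Theta_i\lambda_i/\lambda$ on $E$, and define $d_\theta$ as in Appendix A. Then $x_N\rightsquigarrow\pi$ means that $x_N$ is bounded and each Fourier coefficient converges. The maps $\xi_N$ are 1-Lipschitz, by duality and Jensen's inequality. Assumption 3.8(a) is weak compactness, and (b) is Fatou's lemma. For (c), add to $x_N$ a Fourier truncation of $\rho-\pi$ of slowly growing degree.

Proposition B.1 provides $\bar V$ and Assumption 3.9, for the flow generated by the maximal monotone operator $-\Delta\bar V'$ on $E$. Theorem 3.11 and Proposition A.1 now give (a). Here we use that $\|M^{-1/2}g\|_{-1}=\|g\|_\Theta$, and that for forcing in $L^2(0,T;H^{-1})$ weak solutions coincide with distributional solutions in $L^2([0,T]\times\mathbb T^k)$.

(b) Apply Corollary 3.12 with $\pi=0$. Let $\gamma(0)=0$ and $\partial_t\gamma=\Delta\bar V'(\gamma)+g$, with finite action. Since $1/M\ge1+(1-M)$,
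$$\|g\|_\Theta^2\ge\|g\|_{-1}^2+\sum_i(1-\Theta_i)\|\partial_ig\|_{-2}^2.$$
The flow is the $H^{-1}$ gradient flow of $\mathcal F$. The chain rule [Br73, Theorem 3.6] gives
$$\frac d{dt}\mathcal F(\gamma)=\langle g-\dot\gamma,\dot\gamma\rangle_{-1}\le\tfrac14\|g\|_{-1}^2.$$
Next let $z$ and $g'$ be difference quotients of $\gamma$ and $g$ in direction $i$. Then
$$\frac d{dt}\tfrac12\|z\|_{-1}^2\le-c\|z\|_0^2+\|g'\|_{-2}\|z\|_0\le\frac1{4c}\|g'\|_{-2}^2.$$
Hence $\|\partial_i\gamma(T)\|_{-1}^2\le\frac1{2c}\int_0^T\|\partial_ig\|_{-2}^2$.

These estimates bound $I_{0,T}(\gamma)$ from below by the right side of (3.5) at $\gamma(T)$. That functional is lower semicontinuous for $r$, so (3.5) follows.

Now let $\rho\in L^2$ depend only on $y_1$. The curve $\gamma(t)=S_{T-t}\rho$ has forcing $g=2\dot\gamma$, which also depends only on $y_1$. Its action is therefore $2\int_0^T\|\dot\gamma\|_{-1}^2\le2\mathcal F(\rho)$. The solution with the same forcing started from $0$ ends within $\|S_T\rho\|_{-1}$ of $\rho$, and this distance tends to zero. Thus $W(\rho)\le2\mathcal F(\rho)$.

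Finally, for a nonzero mean-zero $\varphi\in L^2(\mathbb T)$ we obtain
$$W(\varphi(y_k))\ge W(\varphi(y_1))+c(1-\Theta_k)\|\varphi\|_0^2,\qquad W(\varphi(y_1))<\infty.$$
A functional $\int\psi(\rho(y))\,dy$ takes the same value on these two profiles. ∎

## Appendix A. The action in Hilbert spaces

Let $E$ be a separable Hilbert space satisfying Assumption 3.1 with
$$d_\theta^2(\pi,\rho)=|\pi-\rho|^2+\theta|M^{1/2}(\pi-\rho)|^2,$$
where $M$ is self-adjoint and $0\le M\le1$. Then $m_\pm(\pi,\rho)=|M^{1/2}(\pi-\rho)|$. Let $S$ be the flow of $\dot x+Ax\ni0$, where $A-\kappa$ is maximal monotone with dense domain.

We use two facts about weak solutions of $\dot x+Ax\ni g$ from [Br73, Chapter III]. First, two solutions satisfy the integrated form of
$$\frac d{dt}\tfrac12e^{2\kappa t}|x-x'|^2\le e^{2\kappa t}\langle g-g',x-x'\rangle. \tag{A.1}$$
Second, by their characterization through integral inequalities [Br73, Proposition 3.6], weak solutions are stable under uniform convergence of $x$ together with weak $L^2$ convergence of $g$.

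**Proposition A.1.** *$I_{0,T}(\gamma)$ is the infimum of $\frac12\int_0^T|\alpha|^2$ over all $\alpha\in L^2(0,T;E)$ for which $\gamma$ is a weak solution of $\dot\gamma+A\gamma\ni M^{1/2}\alpha$.*

*Proof.* By (A.1), such a solution is driven by $|\alpha|$.

Conversely, let $\gamma$ be driven by $w$. Taking $\rho(s)=\gamma(s)$ in (3.2) shows that $\gamma$ is right-continuous in norm. For $a>0$, solve by Picard iteration
$$\dot x+Ax\ni M^{1/2}\alpha,\qquad\alpha=-ae^{2\kappa t}M^{1/2}(x-\gamma),\qquad x(0)=\gamma(0).$$
Put $q(t)=\frac a2e^{2\kappa t}|x(t)-\gamma(t)|^2$. Given $s<T$, let $\rho$ be the trajectory starting from $(x(s)+\gamma(s))/2$. Then
$$q(t)\le2aD_\rho(t,x(t))+2aD_\rho(t,\gamma(t)),$$
with equality at $t=s$. By (A.1) and (3.2),
$$q(t)-q(s)\le|\alpha(s)|\int_s^tw-|\alpha(s)|^2(t-s)+o\Big(\int_s^t(1+w)\Big).$$
So $G(t)=q(t)+\frac12\int_0^t(|\alpha|^2-w^2)$ satisfies $G(t)-G(s)\le o(\int_s^t(1+w))$ as $t\downarrow s$. It is also lower semicontinuous, and $G(0)=0$.

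For $\delta>0$ and $t_0\le T$, the set $\{t\le t_0:G(t)\le\delta\int_0^t(1+w)\}$ is closed, and its largest element must be $t_0$. Thus $G\le0$.

It follows that $\int_0^T|\alpha|^2\le\int_0^Tw^2$, and that $x\to\gamma$ uniformly as $a\to\infty$. Any weak limit of $\alpha$ is the required control. ∎

## Appendix B. The hydrodynamic limit

**Proposition B.1.** *There is $\bar V$ as in Theorem 3.14 such that the rescaled solutions $X^N$ of (3.4) satisfy Assumption 3.9 for the flow of $\partial_t\rho=\Delta\bar V'(\rho)$.*

We subtract a stationary solution of the linear equation, and we patch together correctors over a piecewise constant approximation of the profile. Both ideas come from the work of Cardaliaguet, Dirr and Souganidis [CDS20] on a non-conservative model. Step 3 handles initial data that converge only weakly.

*Proof. Step 1: correctors.* Let $\Omega$ be the canonical space of two-sided Brownian motions $B_x^i$, $x\in\mathbb Z^k$. Shifts of their increments in time and space act unitarily on $L^2(\Omega)$. Write $F(t,x)$ for the shifts of a random variable $F$. Let $\partial$ be the generator of the time shifts, and let $\Delta$ be the lattice Laplacian built from the space shifts.

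By ergodicity, $\Delta$ is injective on the space $L^2_0(\Omega)$ of centred variables. The joint spectral calculus therefore defines a skew-adjoint operator $\mathcal J=\Delta^{-1}\partial$ on $L^2_0(\Omega)$. Let
$$G=\int_{-\infty}^0\big(e^{-s\Delta}d\zeta(s)\big)_0.$$
This centred Gaussian variable has variance at most $\frac12$.

Fix $z\in\mathbb R$. The map sending $Z$ to the centred part of $V'(z+G+Z)$ is Lipschitz and strongly monotone on $L_0^2(\Omega)$, and $-\mathcal J$ is maximal monotone. Their sum is therefore bijective. So there are a unique $Z_z\in D(\mathcal J)$ and a number, which we call $\bar V'(z)$, such that
$$V'(z+G+Z_z)=\bar V'(z)+G+\mathcal JZ_z.$$
Let $\delta$ denote the difference between the quantities belonging to two values of $z$. Skew-adjointness gives $\delta\bar V'\,\delta z=\mathbb E[\delta V'\,(\delta z+\delta Z)]$. By Jensen's inequality, this is at least $c|\delta z|^2$ and at least $c|\delta\bar V'|^2$. Hence $c\le\bar V''\le1/c$.

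By spectral truncation, $(Z_z,\mathcal JZ_z)$ is a limit of pairs $(\Delta F,\partial F)$ with $F\in D(\partial)$. Conditioning on finitely many of the Brownian motions commutes with $\partial$. So for $\varepsilon>0$ there is $F\in D(\partial)$, depending on finitely many sites, with
$$\|V'(z+G+\Delta F)-\bar V'(z)-G-\partial F\|_{L^2(\Omega)}\le\varepsilon. \tag{B.1}$$
For large $N$, the shifts of $F$ make sense on the discrete torus.

On the torus let $G^N(t)=\int_{-\infty}^te^{(t-s)\Delta}d\zeta(s)$, so that $dG^N=\Delta G^Ndt+d\zeta$. Identify the torus with a box centred at the origin. Then $G_0^N(0)\to G$ in $L^2(\Omega)$. Indeed, the contributions of $s\in[-R,0]$ converge. The remainder has variance at most the return probability of the walk at time $2R$, which vanishes as $N\to\infty$ and then $R\to\infty$. By stationarity, (B.1) holds with $G^N$ at every site and time, up to a uniform error $o(1)$.

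*Step 2: an approximate solution.* Let $X^N(0)\rightsquigarrow\pi$ and $\rho(t)=S_t\pi$. Then $\rho$ belongs to $C([0,T];H^{-1})\cap L^2([0,T]\times\mathbb T^k)$. Let $\rho^R$ and $p^R$ be the Fourier truncations of degree $R$ of $\rho$ and $\bar V'(\rho)$. As $R\to\infty$, we have $\rho^R\to\rho$ in both spaces, and $\bar V'(\rho^R)-p^R\to0$ in $L^2$.

Multiplying each nonzero mode of $p^R$ by $\lambda/\lambda^N$ gives $p^{R,N}$ with $\partial_t\rho^R=\Delta_Np^{R,N}$ on the grid.

Partition $[0,T]\times\mathbb T^k$ into boxes on which $\rho^R$ is within $\varepsilon$ of constants $z_l$. Choose $F_l$ as in (B.1) for $z_l$. Choose smooth cutoffs $0\le\chi_l\le1$, supported in the interiors of the boxes and equal to one on slightly smaller boxes. Put
$$\Psi(t,x)=\sum_l\chi_l(t,x/N)F_l(N^2t,x),$$
$$\tilde X=\rho^R+G^N(N^2t)+\Delta\Psi,\qquad\tilde P=p^{R,N}+G^N(N^2t)+N^{-2}\partial_t\Psi.$$
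Then $d\tilde X=\Delta_N\tilde P\,dt+d\zeta(N^2t)$ holds exactly.

Let $e=V'(\tilde X)-\tilde P$. The terms in which a derivative or a difference falls on $\chi_l$ are $O(1/N)$ in $L^2(\Omega)$. So (B.1) gives
$$\limsup_N\mathbb E\int_0^T|e|_0^2\le C\varepsilon^2+C\|\bar V'(\rho^R)-p^R\|_{L^2}^2+C'\,\Big|\Big\{\sum_l\chi_l\ne1\Big\}\Big|. \tag{B.2}$$
Here $C$ depends only on $c$ and $T$, and $C'$ does not depend on the cutoffs.

The corrections to $\rho^R$ are small uniformly in time. Since $\Psi(0)=0$,
$$\mathbb E\sup_t|\Delta\Psi|^2_{-2}\le2N^{-4}\,\mathbb E\int_0^T|\Psi|_0|\partial_t\Psi|_0=O(N^{-2}).$$
The $j$-th mode of $G^N(N^2t)$ is a stationary Ornstein–Uhlenbeck process with rate $\lambda^N(j)$ and variance at most $N^{-k}$. Dividing $[0,T]$ into intervals of length $1/\lambda^N(j)$ gives
$$\mathbb E\sup_t|G^N(N^2t)|_{-2}^2\le CN^{-k}\sum_{j\ne0}\lambda^N(j)^{-1}\to0.$$

*Step 3: stability.* The difference $Y=X^N-\tilde X$ solves, path by path,
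$$\dot Y=\Delta_NP,\qquad P=V'(X^N)-V'(\tilde X)+e.$$
Therefore, for some $c'>0$ depending only on $c$,
$$\frac d{dt}\tfrac12|Y|_{-1}^2\le-c'\big(|Y|_0^2+|P|_0^2\big)+C|e|_0^2,\qquad|Y(t)|_{-2}\le|Y(0)|_{-2}+\int_0^t|P|_0.$$
Multiply the first inequality by $\omega(t)=(t+\tau)^\nu$, with $\tau\in(0,1)$ and $\nu\in(0,\frac12]$, and integrate. Since $|Y|^2_{-1}\le|Y|_0|Y|_{-2}$, the term produced by $\omega'$ is at most
$$\nu\int_0^T\omega\Big[|Y|_0^2+\frac{|Y(0)|_{-2}^2}{(t+\tau)^2}+\Big(\frac1{t+\tau}\int_0^t|P|_0\Big)^2\Big]dt.$$
By the weighted Hardy inequality, the last summand contributes at most $16\nu\int\omega|P|_0^2$. Fix $\nu\le c'/32$. Then the first and last summands can be absorbed.

Since $\int_0^T\omega^{-1}$ is bounded uniformly in $\tau$, the Cauchy–Schwarz inequality yields
$$\sup_{t\le T}|Y(t)|_{-2}^2\le C\Big(\tau^\nu|Y(0)|_{-1}^2+\tau^{\nu-1}|Y(0)|_{-2}^2+\int_0^T|e|_0^2\Big).$$
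As $N\to\infty$, the upper limit of $\mathbb E|Y(0)|_{-1}^2$ is bounded independently of $R$, and $\mathbb E|Y(0)|_{-2}^2\to\|\pi-\rho^R(0)\|_{-2}^2$.

Choose first $\tau$, then $R$, then $\varepsilon$, and finally the cutoffs. By (B.2), this makes $\limsup_N\mathbb E\sup_t|Y|^2_{-2}$ arbitrarily small. By duality $\|\xi_Nx\|_{-2}\le C|x|_{-2}$. Together with Step 2, this shows that $\mathbb E\sup_tr^2(\xi_NX^N(t),\rho(t))\to0$. ∎
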